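# Sharp scaling laws for low bending and low distortion encoders at the intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low bending and low distortion loss of Braunsmann, Rajković, Rumpf and Wirth trains an encoder of a compact Riemannian manifold from distances and midpoints of nearby points. We determine how small this loss can be, in the limit of dense sampling, when the latent dimension equals the dimension $m\ge2$ of the manifold. The sampling radius $\epsilon$, the bending weight $\lambda$ and a bound $L$ on the second and third derivatives of the encoder act through the single length $\eta=\max\{\epsilon,\lambda^{1/2},L^{-1/2}\}$. For a non-flat manifold and $\eta\to0$, the infimum is comparable to $\eta^{4/5}\int k^{2/5}$, where $k$ is the largest absolute sectional curvature at a point. We then add a reconstruction loss of fixed positive weight. If $\epsilon=0$ or $\epsilon L$ stays bounded, the order becomes $\eta^{2/3}$ for non-flat manifolds with boundary, and it is strictly larger for closed manifolds. If instead $L=\infty$, $\epsilon>0$ and $m\ge3$, reconstruction costs nothing. In that case, for non-flat manifolds and small $\lambda>0$, the optimal joint loss does not converge to that of the local model as $\epsilon\to0$.

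## 1 Introduction

An autoencoder represents a data manifold in a Euclidean latent space. One would like this space to have few dimensions, and one would like the representation to respect the geometry of the data. The second aim is commonly pursued with a loss that promotes isometry, as in [2].

Braunsmann, Rajković, Rumpf and Wirth [1] combine a distortion term with a bending term of weight $\lambda$. Both are evaluated on pairs of points at distance less than $\epsilon$. For fixed $\lambda>0$ they prove Mosco convergence to a local second order functional as $\epsilon\to0$, provided the Lipschitz constants of the encoder's gradient and Hessian are $o(1/\epsilon)$. Their theory allows any latent dimension and does not estimate the minimal loss. They ask whether the restriction on the encoders is needed, and what changes when encoder and decoder are trained together.

For an $m$-dimensional manifold, $m$ is the least latent dimension in which the distortion can be small. Several qualitative results apply there. In [3] it is shown that $m$ latent dimensions suffice for an arbitrarily small mean reconstruction error. Gromov [4, §2.4.11] constructs Lipschitz maps into $\mathbb R^m$ that preserve the length of every rectifiable curve, and in [5] such maps are shown to be generic among short maps. Polyhedral counterparts are due to Zalgaller [6], Krat [7] and Brehm [8]. These isometries are folded, and the cited results do not give the amount of folding needed for a prescribed accuracy.

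Quantitative results come from elasticity. If reversal of orientation is penalized, a ball of small radius $r$ has optimal mean squared distortion of order $k^2r^4$ [9]. In positive codimension, convex integration gives upper bounds for energies with a bending term, see [10]. The loss of [1] is invariant under reflections. It therefore allows folds in codimension zero, and the question is how many of them an optimal encoder makes.

In this paper we answer this question by matching lower and upper bounds. Let $L\in[1,\infty]$ bound the second and third derivatives of the encoder, and put $\eta=\max\{\epsilon,\lambda^{1/2},L^{-1/2}\}$. For latent dimension $m\ge2$ and dense sampling, we prove the following.

- As $\eta\to0$, the optimal encoder loss on a non-flat manifold is comparable to $\eta^{4/5}\int k^{2/5}$. For the local functional this is the order $\lambda^{2/5}$. If the metric is flat near the closure of the manifold, the optimal loss is either zero or of order $\eta$ (Theorem 1).
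- On a non-flat manifold, every encoder class allowed in [1] has loss at least a constant times $\epsilon^{2/5}$. The convergence of minimal values proved there has no better rate that is uniform in $\lambda$ (Corollary 1).
- Suppose that $\epsilon=0$ or that $\epsilon L$ is bounded. With reconstruction weight $\kappa\le\eta^{-1/2}$, the optimal joint loss on a non-flat manifold with boundary has order $\eta^{4/5}+\kappa^{1/3}\eta^{2/3}$. For fixed $\kappa>0$, no closed manifold attains this order (Theorem 2).
- For $m\ge3$, the restriction on the encoders cannot simply be dropped in joint training. Without it, on a non-flat manifold and for small $\lambda>0$, the optimal values do not converge to the local one (Theorem 3).

The lower bounds rest on lifting straight segments from latent space. This idea comes from the multiwell rigidity estimates of Conti and Schweizer [11] and of Jerrard and Lorent [12]. We implement it by a flow and adapt it to curved domains and nonlocal losses. The upper bounds apply Brehm's extension theorem on a Whitney-type cover of a piecewise flat approximation of the manifold.

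Section 2 defines the functionals. Section 3 treats the encoder loss and Section 4 the joint loss. Section 5 lists open questions.

## 2 The loss functionals at the intrinsic dimension

### 2.1 The encoder loss

Let $(M_0,g)$ be a closed connected smooth Riemannian manifold of dimension $m\ge2$, with distance $d$. We assume that $M_0$ is smoothly, but not necessarily isometrically, embedded in $\mathbb R^n$. The data manifold $M$ is either $M_0$ itself or a connected open subset with nonempty Lipschitz boundary. Integrals and measures $|A|$ refer to Riemannian volume on $M_0$ and to Lebesgue measure on $\mathbb R^m$. We write $k(x)$ for the largest absolute value of a sectional curvature at $x$, and call $M$ *non-flat* if $k\not\equiv0$ on $M$.

For small $\epsilon>0$, let $\mathcal D_\epsilon$ be the set of pairs with $0<d(x,y)<\epsilon$ whose shortest geodesic lies in $M$. Let $\operatorname{av}(x,y)$ be the midpoint of that geodesic. For $\phi\colon M\to\mathbb R^m$ put
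$$
\partial_{(x,y)}\phi=\frac{\phi(y)-\phi(x)}{d(x,y)},\qquad
\partial^2_{(x,y)}\phi=4\,\frac{\phi(x)+\phi(y)-2\phi(\operatorname{av}(x,y))}{d(x,y)^2}.
$$
The continuous sampling loss of [1] and its local limit are
$$
\mathcal E^\epsilon_\lambda[\phi]=\iint_{\mathcal D_\epsilon}\Big(\gamma(|\partial_{(x,y)}\phi|)+\lambda|\partial^2_{(x,y)}\phi|^2\Big)\rho^\epsilon(x,y)\,dy\,dx,
$$
$$
\mathcal E^0_\lambda[\phi]=\int_M\int_{\{w\in T_xM:\,|w|<1\}}\Big(\gamma(|\mathrm d\phi(x)\bar w|)+\lambda|\operatorname{Hess}\phi(x)(\bar w,\bar w)|^2\Big)\rho(x,w)\,dw\,dx,
$$
where $\bar w=w/|w|$ and $\lambda\ge0$. As in [1, (D2)], the weights $\epsilon^m\rho^\epsilon$ and $\rho$ lie between positive constants $c_\rho$ and $C_\rho$. We assume that $\gamma$ is continuous and lies between two positive multiples of $(s-1)^2$. This holds for the penalty used in [1], which equals $(s^2-1)^2/(s^2+c^2)$.

### 2.2 Admissible encoders and the joint loss

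For $L\in[1,\infty]$, let $\mathcal F_L$ consist of the maps $\phi\in C^{2,1}(M,\mathbb R^m)$ for which the Lipschitz constants of the Riemannian gradient and Hessian sum to at most $L$. Up to dimensional factors, this sum is $\|\nabla^2\phi\|_\infty+\|\nabla^3\phi\|_\infty$. Hypothesis (H2) of [1] places the encoders in $\mathcal F_L$ with $\epsilon L$ bounded. We will use the condition
$$
\epsilon=0\quad\text{or}\quad\epsilon L\le C_L,\tag{H}
$$
where $C_L$ is fixed. It is assumed only where stated.

We measure reconstruction with the uniform weight and the best decoder:
$$
\mathcal R[\phi]=\inf_{\psi}\int_M|\psi(\phi(x))-x|^2\,dx .
$$
Here $\psi\colon\mathbb R^m\to\mathbb R^n$ is bounded and continuous. Bounded Borel decoders give the same infimum, by density in $L^2$ of the image measure. For $\kappa\ge0$ define
$$
I(\epsilon,\lambda,L,\kappa)=\inf_{\phi\in\mathcal F_L}\big(\mathcal E^\epsilon_\lambda[\phi]+\kappa\mathcal R[\phi]\big),\qquad
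\eta=\max\{\epsilon,\lambda^{1/2},L^{-1/2}\}.
$$
We always assume $\eta>0$. On $H^2$, the functional $\mathcal E^0_\lambda$ is continuous and $\mathcal R$ is upper semicontinuous. Hence $I(0,\lambda,\infty,\kappa)$ is also the infimum over $H^2(M,\mathbb R^m)$.

Constants $c,C>0$ depend only on $m,\gamma,c_\rho,C_\rho$, and $C_\theta$ also depends on a threshold $\theta$. Primed constants, the symbols $O(\cdot)$ and $\asymp$, and the meaning of "small" may depend on all fixed data, including the manifold. They do not depend on the encoder or on the varying parameters.

## 3 Analysis of the encoder loss

### 3.1 Preliminaries on rigidity

The *strain* of a map $v$ into $\mathbb R^m$ is
$$
e_v(x)=\max_{|w|_g=1}\big||\mathrm dv(x)w|-1\big| .
$$
It satisfies $|\nabla e_v|\le|\operatorname{Hess}v|$. We begin with a version of the stability of classical scaling, cf. [16].

**Lemma 1.** *Let $\nu$ be a probability measure on the unit ball of $\mathbb R^m$ with covariance $\Sigma\ge c\,\mathrm{Id}$. For $u\in L^2(\nu,\mathbb R^m)$ put*
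$$
\sigma^2=\iint\big(|u(x)-u(y)|-|x-y|\big)^2\,d\nu\,d\nu .
$$
*Then $\int|u-A|\,d\nu\le C\sigma$ for some Euclidean isometry $A$.*

*Proof.* Translate so that $x$ and $u$ have mean zero. Since $\|u\|_{L^2}\le C(1+\sigma)$, we may assume that $\sigma$ is small. Then $|u(x)-u(y)|^2-|x-y|^2$ has $L^1$ norm at most $C\sigma$. Centering this function in both variables gives the same bound for $u(x)\cdot u(y)-x\cdot y$.

Let $F=\int u(y)y^T\,d\nu$. Multiplying by $y$ and integrating gives $\int|F^Tu(x)-\Sigma x|\,d\nu\le C\sigma$. Multiplying by $x^T$ and integrating then gives $|F^TF-\Sigma^2|\le C\sigma$. So the square matrix $F\Sigma^{-1}$ is within $C\sigma$ of an orthogonal matrix $Q$, and $\int|Q^Tu-x|\,d\nu\le C\sigma$. ∎

For a ball $B$, let $aB$ be the concentric ball with $a$ times the radius. A *patch* is a ball $U=B(p,R)$ with $3U\Subset M$ and $R\le1$ sufficiently small. Specifically, $3R$ is below the convexity radius, and in normal coordinates on $3U$ the metric and Christoffel symbols satisfy $|g-\mathrm{Id}|\le\frac1{100}$ and $|\Gamma|+R|D\Gamma|\le1$. The symbol $D$ denotes coordinate derivatives. We write $\mathcal E^\epsilon_\lambda[\phi;3U]$ for the part of the loss with $x\in3U$.

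The next statement shows that each of the three parameters makes a crease cost at least a multiple of $\eta$ per unit area.

**Proposition 1.** *Fix a patch $U$ and $\theta\in(0,\frac14]$. Let $\eta$ be small, and let $\phi\in\mathcal F_L$ satisfy $E:=\mathcal E^\epsilon_\lambda[\phi;3U]\le1$. Then there are $v\in C^2(2U,\mathbb R^m)$, independent of $\theta$, and a Lipschitz function $\chi\ge0$ on $2U$ such that $\chi\ge1$ on $\{e_v\ge\theta\}$ and*
$$
\int_{2U}\big(e_v^2+\chi+\eta|\nabla\chi|\big)\le C_\theta E+O(\eta^2),\qquad \|v-\phi\|_{L^1(2U)}=O(\eta).\tag{3.1}
$$
*Under (H) one can take $v=\phi$.*

*Proof.* We work in the coordinates of the patch. Put $V=\frac52U$ and $V'=\frac{11}4U$. We first find $v$ with
$$
\int_V\big(e_v^2+(\epsilon^2+\lambda)|\operatorname{Hess}v|^2\big)\le CE+O(\eta^2).\tag{3.2}
$$

*Step 1: the case $\epsilon=0$.* Take $v=\phi$, and let $W$ be the matrix of $\mathrm d\phi(x)$ in an orthonormal basis. For unit vectors $w$,
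$$
\big||Ww|-1\big|\ge\frac{|(W^TW-\mathrm{Id})w\cdot w|}{1+\|W\|},\qquad\text{and}\qquad\frac{\|W^TW-\mathrm{Id}\|}{1+\|W\|}\ge\frac{e_\phi(x)}3 .
$$
Now (3.2) follows from the equivalence of norms on quadratic forms.

*Step 2: the case $\epsilon>0$.* Let $\omega$ be a smooth radial probability density supported in $B_{1/10}$. The radial function $\omega*\omega-\omega$ has integral zero. It therefore equals $\Delta\zeta$ for a smooth radial $\zeta$ supported in $B_{1/5}$, and
$$
a:=\int\zeta=\frac1{2m}\int|z|^2\omega>0 .
$$
Set $v=a^{-1}\zeta_\epsilon*\phi$, where $\zeta_\epsilon=\epsilon^{-m}\zeta(\cdot/\epsilon)$. This convolution preserves affine maps. The bound on first differences gives $\|v-\phi\|_{L^1(2U)}=O(\epsilon)$.

For $x\in V'$, let $B_x$ be the coordinate ball of radius $\epsilon/4$. Let $\sigma(x)^2$ and $\tau(x)^2$ be the means of $\gamma(|\partial\phi|)$ and $|\partial^2\phi|^2$ over $B_x\times B_x$. By Fubini's theorem,
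$$
\int_{V'}(\sigma^2+\lambda\tau^2)\le CE .
$$
On $B_x$ we have $d(y,z)=|y-z|_{g(x)}+O(\epsilon^2)$. By Lemma 1, there is an affine isometry $A$ for the constant metric $g(x)$ such that the mean of $|\phi-A|$ over $B_x$ is at most $C\epsilon\sigma(x)+O(\epsilon^2)$. Differentiating the convolution yields
$$
e_v(x)+\epsilon|\operatorname{Hess}v(x)|\le C\sigma(x)+O(\epsilon).
$$

For the term with $\lambda$, we use the identity
$$
\Delta v(x)=\frac1{2a\epsilon^2}\iint\omega_\epsilon(z-x)\,\omega_\epsilon(w)\big[\phi(z+w)+\phi(z-w)-2\phi(z)\big]\,dz\,dw .
$$
The map $T_w(z)=\operatorname{av}(z-w,z+w)$ is smooth and even in $w$. Hence $T_w=\mathrm{id}+O(\epsilon^2)$ in $C^1$ for $|w|\le\epsilon$. The density $\omega_\epsilon(\cdot-x)$ and its image under $T_w$ thus differ by a function of size $O(\epsilon^{1-m})$, with integral zero and support in $B_x$.

The mean of $|\phi-A(x)|$ on $B_x$ is $O(\epsilon(1+\sigma(x)))$. So replacing $\phi(z)$ by $\phi(T_wz)$ changes the displayed expression by $O(1+\sigma(x))$. After this replacement, the bracket is a Riemannian second difference. We obtain
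$$
|\Delta v|\le C\tau+O(1+\sigma)\quad\text{on }V' .
$$
The interior estimate $\int_V|D^2v|^2\le C\int_{V'}|\Delta v|^2+O\big(\int_{V'}|Dv|^2\big)$ completes the proof of (3.2).

*Step 3: consequences of $L<\infty$.* First differences of $\phi$ differ from directional derivatives by at most $C\epsilon L$. Since $E\le1$, we have $|\mathrm d\phi|\le O(1)+C\epsilon L$ somewhere in $U$. Thus $|\mathrm d\phi|\le O(1)+CRL$ on $3U$. As $L\ge\eta^{-2}$ is large, the bounds on $\Gamma$ give $|D^3\phi|\le CL$. Hence also $|D^3v|\le CL$ on $V$.

For $\epsilon>0$, it follows that $|D\phi-Dv|\le C\epsilon^2L$ and $|D^2\phi-D^2v|\le C\epsilon L$. Under (H) these errors are $O(\epsilon)$ and $O(1)$. Then (3.2) also holds with $v=\phi$, and we make this choice.

*Step 4: the function $\chi$.* If $\eta=\max\{\epsilon,\lambda^{1/2}\}$, take $\chi=e_v^2/\theta^2$. Then (3.1) follows from (3.2).

Otherwise $\eta=L^{-1/2}$ and $|D^3v|\le C\eta^{-2}$. We claim that at every $x\in Z:=\{x\in2U:e_v(x)\ge\theta\}$,
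$$
\int_{B(x,\eta)}e_v^2\ge\eta^m/C_\theta .\tag{3.3}
$$
If $F$ is an affine matrix field on a Euclidean ball, then $F^TF-\mathrm{Id}$ is a quadratic polynomial. Its value at the center is bounded by $C$ times its mean absolute value. So the strain of $F$ at the center is at most $C(\beta+\beta^2)$, where $\beta^2$ is the mean squared strain of $F$.

Freeze the metric at $x$, and consider the ball of radius $s\eta$ with $s\le\frac12$. There $Dv$ is within $Cs^2$ of an affine field. Freezing changes the strain by $O(\eta(1+e_v))$. Taking $s^2=c\theta$ with $c$ small proves (3.3).

By (3.3) and Vitali's covering lemma, the $\eta$-neighborhood of $Z$ has measure at most $C_\theta\int_Ve_v^2$. We take $\chi=(1-d(\cdot,Z)/\eta)_+$. ∎

Next we show that a map with few creases nearly preserves most distances. The error must be controlled by the strain alone, without an additive term from the creases. The corresponding Euclidean step is in [11, 12].

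**Lemma 2.** *Let $\theta\in(0,\frac14]$ and $B=B(p,r)$. Suppose that $10r$ is below the convexity radius and that $r^2\sup_{10B}k\le\theta$. Let $v\in C^2(10B,\mathbb R^m)$, and let $\chi\ge0$ be Lipschitz with $\chi\ge1$ on $\{e_v\ge\theta\}$. Put*
$$
\beta=r^{-m}\int_{10B}(\chi+r|\nabla\chi|).
$$
*Then there is a measurable set $G\subset B\times B$ such that*

1. *$|(B\times B)\setminus G|\le C(\theta+\beta)r^{2m}$;*
2. *$\iint_G\big||v(x)-v(y)|-d(x,y)\big|\le Cr^{m+1}\int_{10B}e_v$;*
3. *on each slice $\{y:(x,y)\in G\}$, the map $v$ is injective and $e_v<\theta$.*

*Proof.* For $w\in\mathbb R^m$ with $|w|<2r$, let $\Phi^w_t$ be the local flow of $(\mathrm dv)^{-1}w$ on the open set $\{e_v<\theta\}$. Let $D^w_t$ be the set of $x\in B$ for which the flow exists on $[0,t]$. The speed is at most $3r$, so trajectories stay in $4B$ for $t\le1$. Moreover,
$$
v(\Phi^w_tx)=v(x)+tw.\tag{3.4}
$$
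The injective map $\Phi^w_t$ thus has differential $\mathrm dv(\Phi^w_tx)^{-1}\mathrm dv(x)$. Its Jacobian is bounded below, so
$$
\int_{D_t^w}F\circ\Phi^w_t\le C\int_{10B}F\qquad\text{for }F\ge0.\tag{3.5}
$$

Let $x\in B\setminus D^w_1$. Either $e_v(x)\ge\theta$, or the trajectory of $x$ reaches $\{e_v\ge\theta\}$ by time $1$. Reading $|\nabla\chi|$ as the pointwise Lipschitz constant, we have in both cases
$$
1\le\chi(x)+3r\int_0^1\mathbf 1_{D^w_t}(x)\,|\nabla\chi|(\Phi^w_tx)\,dt .
$$
By (3.5), $|B\setminus D^w_1|\le C\beta r^m$.

On $D=\{(x,w):|w|<2r,\ x\in D_1^w\}$ define $T(x,w)=(x,\Phi^w_1x)$. By (3.4), $T$ is injective, with Jacobian between $(1+\theta)^{-m}$ and $(1-\theta)^{-m}$. Both $T(D)$ and $B\times B$ lie in
$$
W=\{(x,y):x\in B,\ d(x,y)<2r/(1-\theta)\}.
$$
Volume comparison gives $|W|\le(1+C\theta)\,|B|\,|\{|w|<2r\}|$. Therefore $|W\setminus T(D)|\le C(\theta+\beta)r^{2m}$. The set $G=T(D)\cap(B\times B)$ satisfies assertion 1, and assertion 3 follows from (3.4).

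If $(x,y)=T(x,w)$, the length of the trajectory bounds $d(x,y)$. Hence
$$
d(x,y)-|v(x)-v(y)|\le4r\int_0^1e_v(\Phi^w_tx)\,dt .
$$
We integrate over $D$ and use (3.5). In the other direction, along the geodesic $c_{xy}$ from $x$ to $y$,
$$
|v(x)-v(y)|-d(x,y)\le2r\int_0^1e_v(c_{xy}(t))\,dt .
$$
For $t\ge\frac12$, the map $y\mapsto c_{xy}(t)$ is injective with Jacobian at least $c$. For $t\le\frac12$, the same holds for $x\mapsto c_{xy}(t)$. Integrating proves assertion 2. ∎

Curvature prevents most distances from being preserved too well. The order $kr^2$ of the relative error is the one found in [9].

**Lemma 3.** *There is $\theta_0=\theta_0(m)>0$ with the following property. Fix $k_0>0$. Let $k(p)\ge k_0$, and let $B=B(p,r)$ with $r$ small. If $v\colon B\to\mathbb R^m$ is measurable and $G\subset B\times B$ satisfies $|(B\times B)\setminus G|\le\theta_0r^{2m}$, then*
$$
\iint_G\big||v(x)-v(y)|-d(x,y)\big|\ge c\,k(p)\,r^{2m+3}.
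$$

*Proof.* Choose an orthonormal basis $b_1,\dots,b_m$ of $T_pM$ such that the plane of $b_1,b_2$ has curvature $\pm k(p)$. The curvature tensor at $p$ has norm at most $Ck(p)$. For $|x|,|y|\le1$,
$$
r^{-2}d(\exp_prx,\exp_pry)^2=|x-y|^2-\tfrac{r^2}3\operatorname{Rm}(x,y,y,x)+O(r^3).
$$

Consider the $2m$ points $\frac12b_1,-\frac12b_1,\dots,\frac12b_m,-\frac12b_m$ with weights $\alpha=(1,1,-1,-1,0,\dots,0)$. For them, the last sum in (3.6) below has absolute value $k(p)/2$. These points affinely span $T_pM$. Consequently, whenever $x_1,\dots,x_{2m}$ lie within a small dimensional distance of them, there are weights close to $\alpha$, again called $\alpha_i$, with
$$
\sum\alpha_i=0,\qquad\sum\alpha_ix_i=0,\qquad\Big|\sum_{i,j}\alpha_i\alpha_j\operatorname{Rm}(x_i,x_j,x_j,x_i)\Big|\ge\frac{k(p)}4.\tag{3.6}
$$
Put $u_i=v(\exp_prx_i)/r$ and $d_{ij}=d(\exp_prx_i,\exp_prx_j)/r$. Let $\Delta=\max_{i,j}\big||u_i-u_j|-d_{ij}\big|$. We claim that $\Delta\ge ck(p)r^2$.

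We may assume $\Delta\le k(p)r^2$. Lemma 1 for the uniform measure on the $x_i$ then gives $\sum\alpha_iu_i=O(r^2)$. Hence
$$
\sum\alpha_i\alpha_j|u_i-u_j|^2=-2\Big|\sum\alpha_iu_i\Big|^2=O(r^4).
$$
By (3.6), however, $\big|\sum\alpha_i\alpha_jd_{ij}^2\big|\ge k(p)r^2/12-O(r^3)$. The two sums differ by at most $C\Delta$, which proves the claim.

If $\theta_0$ is small, at least half of these configurations have all their pairs of distinct points in $G$. Integrating the claim over them proves the lemma. ∎

### 3.2 Existence of foldings with few creases

An *$N$-folding* is a continuous map from a convex subset of $\mathbb R^m$ with nonempty interior into $\mathbb R^m$ that agrees at every point with one of $N$ given Euclidean isometries. Two distinct isometries can agree only within a hyperplane. So at most $N^2$ hyperplanes cut the domain into convex cells, on each of which the folding is a single isometry. In particular, foldings are $1$-Lipschitz.

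The next lemma is Brehm's theorem [8]. We repeat his construction because we need to count the pieces.

**Lemma 4.** *Let $X$ be a set of $q$ points in a Euclidean ball, including its center. Every $1$-Lipschitz map $X\to\mathbb R^m$ extends to a $C2^q$-folding of the ball.*

*Proof.* Normalize so that the ball is the unit ball and $0\mapsto0$. On $K=[-m-3,m+3]^m$, start with the folding $u(x)=(\operatorname{dist}(x_i,2\mathbb Z))_{i\le m}$. We impose the remaining values one at a time, keeping $|u|\le\sqrt m$.

Suppose the next prescribed value is $a\mapsto b$, and $u(a)\ne b$. Put
$$
\Omega=\{x\in K:|u(x)-b|>|x-a|\}.
$$
This set is open and compactly contained in the interior of $K$. It is star-shaped about $a$, since $u$ is $1$-Lipschitz. It contains none of the points treated earlier.

Each $z\in\partial\Omega$ is a limit of points of $\Omega$ at which $u$ equals one fixed isometry $A$. Then $u(z)=Az$ and $A^{-1}b\ne a$, and $z$ lies on the bisecting hyperplane $H_A$ of $a$ and $A^{-1}b$. A ray from $a$ therefore meets $\partial\Omega$ in a finite set. Since $\Omega$ and $\overline\Omega$ are star-shaped, it meets $\partial\Omega$ exactly once. We can thus redefine $u$ continuously on $\overline\Omega$ by
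$$
a+t(z-a)\mapsto b+t(u(z)-b),\qquad z\in\partial\Omega,\quad0\le t\le1 .
$$
On each such segment, the new map is the reflection in $H_A$ followed by $A$. So the number of isometries at most doubles. ∎

We now glue these extensions at a variable scale.

**Proposition 2.** *Let $d'$ be a length metric inducing the topology of $M_0$, with balls $B'$. Let $\delta\colon M_0\to[0,\infty)$ be $10^{-3}$-Lipschitz and $f\colon M_0\to\mathbb R^m$ be $\frac12$-Lipschitz for $d'$. Suppose that, whenever $\delta(x)>0$, the ball $B'(x,300\delta(x))$ is isometric to a Euclidean ball of the same radius. Then there is a $1$-Lipschitz map $u\colon(M_0,d')\to\mathbb R^m$ with $|u-f|\le4\delta$ that is an $N$-folding on each ball $B'(x,50\delta(x))$ with $\delta(x)>0$. Here $N$ depends only on $m$.*

*Proof.* Choose a maximal family of disjoint balls $B'(p_i,\delta_i/4)$ with $\delta_i=\delta(p_i)>0$. The balls $B'(p_i,\delta_i)$ then cover $\{\delta>0\}$. Put $B_i^*=B'(p_i,100\delta_i)$. Intersecting balls $B_i^*$ have comparable radii, and by Euclidean packing each meets boundedly many others. Color them with boundedly many colors so that balls of equal color are disjoint. Choose compact convex polytopes $Q_i$ with boundedly many faces such that
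$$
B'(p_i,\delta_i)\subset Q_i\subset B'(p_i,2\delta_i).
$$

We will use the following observation. If $|u-f|\le4\delta$ at $x$ and $y$, and $d'(x,y)\ge50\delta(x)$, then
$$
|u(x)-u(y)|\le\tfrac12d'(x,y)+4\delta(x)+4\delta(y)\le d'(x,y).\tag{3.7}
$$

Start with $X=\{p_i\}$ and $u=f$ on $X$. We enlarge $X$ one color at a time, keeping three properties:

- $u$ is $1$-Lipschitz on $X$;
- $|u-f|\le4\delta$ on $X$;
- the number of points of $X$ in each $B_i^*$ is bounded in terms of $m$ and the number of completed steps.

For each $i$ of the current color, Lemma 4 extends $u|_{X\cap B_i^*}$ to a folding $u_i$ of $B_i^*$. Divide $Q_i$ into boundedly many convex polytopes on which $u_i$ is an isometry. Add their vertices to $X$, with the values given by $u_i$.

Since $u_i(p_i)=f(p_i)$, we have $|u_i-f|\le3\delta_i\le4\delta$ on $Q_i$. Now let $x\in Q_i$ be a new point and $y$ any point of the enlarged set. If $y\in B_i^*$, both values are given by $u_i$. Otherwise (3.7) applies. So the three properties persist.

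We claim that the maps $u_i|_{Q_i}$ agree on overlaps. Suppose that $Q_j$ meets $Q_i$ and was treated earlier. Then $Q_j\subset B_i^*$, and $u_i=u_j$ at the vertices $a_s$ of each piece of $Q_j$. Let $A$ be the isometry that equals $u_j$ on that piece. For a convex combination $x=\sum\mu_sa_s$, the point $y=A^{-1}u_i(x)$ satisfies $|y-a_s|\le|x-a_s|$. Hence
$$
|y-x|^2=\sum\mu_s\big(|y-a_s|^2-|x-a_s|^2\big)\le0,
$$
which proves the claim.

Define $u=u_i$ on $Q_i$ and $u=f$ on $\{\delta=0\}$. Each ball $B'(x,50\delta(x))$ meets boundedly many $Q_i$, so $u$ is an $N$-folding there. Together with (3.7), this shows that $u$ is $1$-Lipschitz. ∎

To obtain $d'$ we use the following triangulation theorem. The complex and its thickness are provided by [13, Theorem 3 and §3.3], and the homeomorphism by [14, Theorem 2].

> **(T)** For every closed Riemannian $m$-manifold $(M_0,\tilde g)$ and every sufficiently small $t>0$, there is a finite simplicial complex $P$ with vertices in $M_0$ that has two properties. First, the vertices of each $m$-simplex, read in normal coordinates at one of them, span a Euclidean simplex of diameter at most $t$ and inradius at least $c(m)t$. Second, the map $|P|\to M_0$ sending $\sum b_ip_i$ to the center of mass of the $p_i$ with weights $b_i$ is a homeomorphism.

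The distortion estimate in the next lemma is a localized form of those in [14, 15].

**Lemma 5.** *Fix a smooth function $\ell>0$ on $M_0$, and put $h=t\ell$. For small $t$ there is a triangulation of $M_0$, with $(m-2)$-skeleton $S$, and a piecewise flat metric $d'=(1+O(t^2))d$ with the following properties.*

1. *Let $\xi_\sigma$ be the Euclidean chart of an $m$-simplex $\sigma$, and let $x\in\sigma$. In $g$-normal coordinates at $x$, there is an orthogonal matrix $Q$ with*
$$
\sup_\sigma|D\xi_\sigma-Q|\le Ck(x)h(x)^2+O(t^3).
$$
2. *There is $c_1=c_1(m)\in(0,10^{-3}]$ such that, for $x\notin S$, the ball $B'(x,300c_1d'(x,S))$ is Euclidean and meets at most one $(m-1)$-face.*
3. *Each $m$-simplex has diameter $O(t)$, and $\int_\sigma d'(\cdot,S)^{-1}\le C\int_\sigma h^{-1}$.*

*Proof.* Apply (T) to $\tilde g=\ell^{-2}g$. Let $\tilde H$ and $H$ be the center of mass maps on $|P|$ for $\tilde g$ and $g$. Fix an $m$-simplex, and use $g$-normal coordinates at a point $x$ within distance $Ch$ of its vertices. The vertices $q_i$ span a Euclidean simplex of diameter at most $Ch(x)$ and inradius at least $ch(x)$.

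Write $\exp_y^{-1}q=q-y+\Psi(y,q)$. The Taylor expansion of $\Psi$ at the origin begins with cubic terms that are linear in the curvature at $x$. On the region in question,
$$
|\Psi|+h|D\Psi|\le Ckh^3+O(t^4),
$$
with $k$ and $h$ evaluated at $x$. As a function of $z=\sum b_iq_i$, the center of mass solves $H=z+\sum b_i\Psi(H,q_i)$. Since $|Db_i|\le C/h$, differentiation gives
$$
|DH-\mathrm{Id}|\le Ckh^2+O(t^3).
$$
The $g$-distances between the vertices equal $|q_i-q_j|$ up to a relative error of the same size. Taking these distances as edge lengths defines a piecewise flat metric on $|P|$. Assertion 1 follows once we know that $H$ is a homeomorphism.

The same computation for $\tilde g$, in the same coordinates, gives $\tilde H=z+O(t^2)$ and $D\tilde H=\mathrm{Id}+O(t)$. So $H\circ\tilde H^{-1}$ moves points by $O(t^2)$. In a fixed finite atlas of convex charts, it differs from the identity by a continuous map that is $O(t)$-Lipschitz on each simplex, and hence on the chart. It is therefore injective. By invariance of domain, it is a homeomorphism of $M_0$. We transport the piecewise flat metric by $H$.

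Let $b(x)$ be the second smallest barycentric coordinate of $x$ in an $m$-simplex containing it. This function is well defined, vanishes exactly on $S$, and is locally $C/h$-Lipschitz. It follows that
$$
c\,h(x)b(x)\le d'(x,S)\le C\,h(x)b(x).
$$
The $m$ largest barycentric coordinates of $x$ remain positive on $B'(x,ch(x)b(x))$. This ball thus lies in the open star of one $(m-1)$-face. That star is formed by two Euclidean simplices and is flat. Decreasing the radius by a fixed factor gives assertion 2. Assertion 3 follows from $|\sigma\cap\{b<s\}|\le Cs^2|\sigma|$. ∎

Finally we round off the creases.

**Lemma 6.** *In the setting of Lemma 5, let $\delta$ be $10^{-3}$-Lipschitz for $d'$, with $0\le\delta\le c_1d'(\cdot,S)$. Let $f$ be $\frac12$-Lipschitz for $d'$. For small $\eta$ there is $\phi\in\mathcal F_L$ with $|\phi-f|\le4\delta+C\eta$ and*
$$
\mathcal E^\epsilon_\lambda[\phi]\le C\int_{M^+}\Big(k^2h^4+\frac\eta\delta\Big)+O(t^6+\eta^2),
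$$
*where $M^+$ is an $O(t)$-neighborhood of $M$ in $M_0$.*

*Proof.* Take $u$ from Proposition 2. It is $2$-Lipschitz for $d$. With $\omega$ as before and $s=\Lambda\eta$, put
$$
\phi(x)=\int_{T_xM_0}u(\exp_xsw)\,\omega(w)\,dw .
$$
This averages $u$ against a smooth kernel of integral one whose $j$th derivatives in $x$ are at most $Cs^{-m-j}$. Hence $|\phi-u|\le s$ and $|\nabla^j\phi|\le Cs^{1-j}$ for $j=1,2,3$. Since $L\ge\eta^{-2}$, a large dimensional constant $\Lambda\ge1$ ensures $\phi\in\mathcal F_L$. Since $\lambda\le\eta^2$, the loss density at every $x$ is at most $C$.

Let $\Sigma$ be the union of the $(m-1)$-skeleton and the set where $u$ is not locally an isometry for $d'$. Suppose that $B(x,2s)$ misses $\Sigma$. On this ball, $u$ is one chart $\xi_\sigma$ followed by one isometry. In normal coordinates at $x$, it differs from an affine map with orthogonal linear part $Q$ by a map with Lipschitz constant at most $Ckh^2+O(t^3)$. Averaging changes the affine map by $O(s^2)$ in $C^2$. Applying the kernel bounds to the remainder gives
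$$
|D\phi-Q|+s|\operatorname{Hess}\phi|\le Ck(x)h(x)^2+O(t^3+\eta)\quad\text{on }B(x,s).
$$
As $\epsilon\le s$, the loss density at $x$ is at most $Ck^2h^4+O(t^6+\eta^2)$.

It remains to measure the set of $x\in M$ within distance $2s$ of $\Sigma$. The points with $\delta(x)\le s$ have measure at most $C\int_M\eta/\delta$. The others lie in balls $B'(p_i,\delta_i)$ from Proposition 2 with $\delta_i\ge s/2$. In $B'(p_i,50\delta_i)$, the set $\Sigma$ is contained in boundedly many hyperplanes. So these points fill a fraction at most $C\eta/\delta_i$ of $B'(p_i,\delta_i)$. The balls have bounded overlap, and summing finishes the proof. ∎

### 3.3 The scaling law for vanishing crease width

**Theorem 1 (encoder loss).** *Write $I=I(\epsilon,\lambda,L,0)$.*

*(a) Along every sequence of parameters with $\eta\to0$,*
$$
c\int_Mk^{2/5}\;\le\;\liminf\frac{I}{\eta^{4/5}}\;\le\;\limsup\frac{I}{\eta^{4/5}}\;\le\;C\int_Mk^{2/5}.
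$$

*(b) Suppose that $g$ is flat near $\overline M$. If $M$ has a smooth isometric immersion into $\mathbb R^m$, then $I=0$. Otherwise $I\asymp\eta$ for small $\eta$.*

**Remark.** Creases at spacing $h$ cost $\eta/h$ per unit volume, and the curvature between them costs $k^2h^4$. The theorem says that no encoder improves on the order obtained by balancing these two costs.

Consider the four input manifolds of [1], each encoded in its own dimension. The hemisphere and $SO(3)$ have loss of order $\eta^{4/5}$. The flat Klein bottle and $S^1\times(-1,1)^2$ contain closed geodesics, so they have no isometric immersion in their own dimension. Their loss has order $\eta$.

#### Proof of the lower bounds

(a) Fix $\theta$ and $\beta_0$, depending only on $m$, such that Lemma 2 gives $|(B\times B)\setminus G|\le\theta_0r^{2m}$ whenever $\beta\le\beta_0$. Let $U$ be a patch with $0<k_0\le k\le2k_0$ on $3U$. We may assume $\mathcal E^\epsilon_\lambda[\phi]\le1$. Take $v$ and $\chi$ from Proposition 1, and put
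$$
\mu=e_v^2+\chi+\eta|\nabla\chi|,\qquad r=(\eta/k_0^2)^{1/5}.
$$
For small $\eta$ we have $\eta\le r$.

Consider a ball $B$ of radius $r$ centered in $U$. If $\beta>\beta_0$, then $\int_{10B}\mu\ge\beta_0r^m\eta/r$. If $\beta\le\beta_0$, Lemmas 2 and 3 give $\int_{10B}e_v\ge ck_0r^{m+2}$. The Cauchy–Schwarz inequality then gives
$$
\int_{10B}\mu\ge ck_0^2r^{m+4}=c\,r^m\eta/r .
$$
There are at least $c|U|r^{-m}$ such balls for which the balls $10B\subset2U$ are disjoint. By (3.1),
$$
\mathcal E^\epsilon_\lambda[\phi;3U]\ge c\,\eta^{4/5}\int_{3U}k^{2/5}-O(\eta^2).
$$
By Vitali's covering theorem, finitely many disjoint balls $3U$ of this kind carry at least half of $\int_Mk^{2/5}$. Summing over them proves the lower bound.

(b) Suppose that encoders $\phi_j$ have loss $o(\eta_j)$, where $\eta_j\to0$. On each patch, the maps $v_j$ of Proposition 1 satisfy $e_{v_j}\to0$ in $L^2$ and $v_j-\phi_j\to0$ in $L^1$. We use Rellich's theorem, connectedness and a diagonal argument. After subtracting constants, a subsequence of $\phi_j$ converges in $L^1_{\rm loc}(M)$ to a map $u$. Weak lower semicontinuity gives $\|\mathrm du\|\le1$, so $u$ is locally $1$-Lipschitz.

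Fix a small ball $B$ of radius $r$. For each $\theta$, (3.1) gives $\beta_j\to0$. By Lemma 2, $u$ preserves the distance of all pairs in $B\times B$ outside a set of measure $C\theta r^{2m}$. Since $k=0$, we may let $\theta\to0$ with $B$ fixed. Thus $u$ preserves distances on $B$, and it is affine in flat coordinates. So $u$ is a smooth isometric immersion of $M$.

#### Proof of the upper bounds

(a) Choose a smooth function $\tilde k>k$ on $M_0$. Apply Lemma 6 with
$$
\ell=\tilde k^{-2/5},\qquad t=\eta^{1/5},\qquad f=0,\qquad\delta=c_1d'(\cdot,S).
$$
Both $k^2h^4$ and $\eta/h$ are at most $\tilde k^{2/5}\eta^{4/5}$. Using assertion 3 of Lemma 5 and $|\partial M|=0$, we get
$$
\limsup\eta^{-4/5}I\le C\int_M\tilde k^{2/5}.
$$
Now let $\tilde k\to k$ uniformly.

(b) An isometric immersion into $\mathbb R^m$ has zero Hessian and zero loss. In general, let $W$ be a flat open neighborhood of $\overline M$. Apply Proposition 2 with $d'=d$, $f=0$ and $\delta=c'\min\{1,d(\cdot,M_0\setminus W)\}$, where $c'$ is small and the distance to the empty set is infinite. Then $\delta$ is bounded below near $\overline M$. The proof of Lemma 6, with flat charts in place of the $\xi_\sigma$, gives loss $O(\eta)$. ∎

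Theorem 1 limits any quantitative version of the results in [1].

**Corollary 1.** *Let $M$ be non-flat.*

*(a) Suppose that $\mathcal F^\epsilon\subset\mathcal F_{C_L/\epsilon}$ for some $C_L>0$, as is the case for small $\epsilon$ under hypothesis (H2) of [1]. For small $\epsilon>0$ and all $\lambda\ge0$, we have $\inf_{\mathcal F^\epsilon}\mathcal E^\epsilon_\lambda\ge c'\epsilon^{2/5}$. Consequently,*
$$
\sup_{0<\lambda\le1}\Big(\inf_{\mathcal F^\epsilon}\mathcal E^\epsilon_\lambda-\inf_{H^2}\mathcal E^0_\lambda\Big)\ge c'\epsilon^{2/5}.
$$

*(b) Minimizers $\phi_\lambda\in H^2(M,\mathbb R^m)$ of $\mathcal E^0_\lambda$ satisfy $\int_M|\operatorname{Hess}\phi_\lambda|^2\asymp\lambda^{-3/5}$ as $\lambda\to0$.*

*Proof.* For (a), the loss is nondecreasing in $\lambda$, and at $\lambda=0$ we have $\eta\asymp\epsilon^{1/2}$. Moreover, $\inf\mathcal E^0_\lambda\to0$ as $\lambda\to0$. The upper bound in (b) is immediate from Theorem 1. For the lower bound, choose a large fixed $a$ in
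$$
c'(a\lambda)^{2/5}\le\mathcal E^0_{a\lambda}[\phi_\lambda]\le C'\lambda^{2/5}+Ca\lambda\int_M|\operatorname{Hess}\phi_\lambda|^2 .\qquad∎
$$

## 4 Analysis of the joint loss

### 4.1 The cost of reconstruction

Folding identifies distinct points. If creases are rare, most of the identified points are far apart, and a decoder cannot recover both.

**Lemma 7.** *Assume (H), and fix a patch $U$ and $\theta\in(0,\frac14]$. Let $\eta\le r$ with $r$ small. Let $\phi\in\mathcal F_L$ satisfy $E:=\mathcal E^\epsilon_\lambda[\phi]\le1$. Then there is a set $A\subset U\cap\{e_\phi<\theta\}$ with*
$$
|U\setminus A|\le C\theta|U|+O\big((E+\eta^2)\,r/\eta\big)
$$
*such that distinct points of $A$ with the same image have distance at least $c\theta r$.*

*Proof.* Take $v=\phi$ in Proposition 1. Cover $U$ by a grid of coordinate cubes of side $s=r/(2m)$. For each cube, apply Lemma 2 to the ball $B$ of radius $r$ about its center. By Fubini's theorem, some slice of $G$ omits measure at most $C(\theta+\beta)r^m$ from $B$. Keep the points of this slice that lie in $U$ and in the cube, at coordinate distance at least $\theta s$ from the boundary of the cube.

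Let $A$ be the union of these sets. By (3.1) and bounded overlap, $\sum\beta r^m=O((E+\eta^2)r/\eta)$, which gives the measure bound. Distinct points of $A$ with the same image lie in different cubes, which gives the distance bound. ∎

**Theorem 2 (joint loss).** *Assume (H), and write $I=I(\epsilon,\lambda,L,\kappa)$.*

*(a) If $M$ is non-flat, $\eta$ is small and $0\le\kappa\le\eta^{-1/2}$, then*
$$
I\ge c'\big(\eta^{4/5}+\kappa^{1/3}\eta^{2/3}\big).
$$

*(b) If $\partial M\neq\emptyset$, then in the same range of parameters*
$$
I\le C'\big(\eta^{4/5}+\kappa^{1/3}\eta^{2/3}\big).
$$

*(c) If $M$ is closed and $\kappa>0$ is fixed, then $\eta^{-2/3}I\to\infty$ as $\eta\to0$.*

**Remark.** For the hemisphere encoded in the plane, joint training with a fixed weight thus changes the optimal local loss from order $\lambda^{2/5}$ to order $\lambda^{1/3}$.

#### Proof of the lower bound

For $\kappa\le\eta^{2/5}$, the claim follows from Theorem 1. Otherwise put $r=(\eta/\kappa)^{1/3}$. Then
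$$
\eta^{1/2}\le r\le\eta^{1/5},\qquad\kappa^{1/3}\eta^{2/3}=\eta/r=\kappa r^2 .
$$
If (a) fails, there are parameters with $\eta_j\to0$ and encoders $\phi_j$ with encoder loss $o(\eta_j/r_j)$ and $\mathcal R[\phi_j]=o(r_j^2)$. Choose a patch $U$ centered at a point $p$ with $k(p)>0$. By Proposition 1, $e_{\phi_j}\to0$ in $L^2(U)$. After translations, a subsequence converges in $L^2(U)$ to a $1$-Lipschitz map $u$.

Fix $\theta$, and take $A_j$ from Lemma 7. Remove from $A_j$ the points at which a nearly optimal decoder has error at least $c'\theta r_j$. They have measure $o(1)$. Euclidean and Riemannian distances on $M_0$ are comparable, so for small $c'$ the map $\phi_j$ is injective on the remaining set. For $F\in C_c(\mathbb R^m)$ with $0\le F\le1$, the area formula gives
$$
\int_UF(\phi_j)\le(1-\theta)^{-m}\int_{\mathbb R^m}F+C\theta|U|+o(1).
$$
Let $j\to\infty$ and then $\theta\to0$. We obtain $|u^{-1}(Y)|\le|Y|$ for all Borel sets $Y\subset\mathbb R^m$.

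We finish with the usual argument that a short map which loses no volume is a local isometry. Let $x,y$ be near $p$, with $d(x,y)=2s$. The disjoint balls $B(x,s)$ and $B(y,s)$ are mapped into the Euclidean balls $B_s(u(x))$ and $B_s(u(y))$. Hence
$$
|B_s(u(x))\cup B_s(u(y))|\ge(2-O(s^2))\,|B_s(0)| .
$$
It follows that $|u(x)-u(y)|/d(x,y)\to1$ uniformly as $d(x,y)\to0$. So $u$ is injective near $p$, and it is open there by invariance of domain. Its inverse has pointwise Lipschitz constant at most $1$, and is therefore $1$-Lipschitz on a Euclidean ball about $u(p)$. Thus $u$ preserves distances near $p$, contrary to Lemma 3.

#### Proof of the upper bound

We fold around a fixed map $f$ that can be inverted outside a null set. As in [3], we start by cutting the manifold open along a null set.

Take a smooth triangulation of $M_0$. Glue copies of its $m$-simplices along the faces that correspond to a spanning tree of the dual graph. The result is a piecewise linear ball, which is bi-Lipschitz equivalent to the closed unit ball $\overline{\mathbb B}$. We obtain a Lipschitz surjection $\pi\colon\overline{\mathbb B}\to M_0$. On $\mathbb B$ it is injective and locally bi-Lipschitz with uniform constants. The set $\pi(\mathbb B)$ is open, and its complement is the null set $\pi(\partial\mathbb B)$.

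Since $\overline M\ne M_0$, a bi-Lipschitz reparametrization ensures that $\pi(\{|z|\le s_0\})$ misses $\overline M$ for some $s_0\in(0,1)$. Define
$$
f(\pi(z))=a\,(1-|z|)\,\frac z{\max\{|z|,s_0\}} .
$$
This map is continuous, vanishes on $\pi(\partial\mathbb B)$, and is locally Lipschitz elsewhere with a uniform constant. For a small fixed $a>0$, it is therefore $\frac14$-Lipschitz. Moreover,
$$
|\{|f|<s\}|=O(s).\tag{4.1}
$$

Put $t=\min\{\eta^{1/5},(\eta/\kappa)^{1/3}\}$, where the second entry is infinite if $\kappa=0$. The assumption $\kappa\le\eta^{-1/2}$ gives $\eta\le t^2$. Apply Lemma 6 with $\ell=1$ and
$$
\delta=c_1\min\big\{d'(\cdot,S),\ t\,(|f|+t^3)^{2/3}\big\}.
$$
Both functions in the minimum are $1$-Lipschitz for $d'$. By (4.1), $|f|^{-2/3}$ is integrable. Together with Lemma 5, this gives $\int_{M_0}1/\delta=O(1/t)$. The resulting encoder satisfies
$$
\mathcal E^\epsilon_\lambda[\phi]=O(t^4+\eta/t),\qquad|\phi-f|=O\big(t|f|^{2/3}+t^2\big).
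$$

For the decoder, let $Z(y)=(1-|y|/a)_+\,y/|y|$, with $Z(0)=0$, and put $\psi=\pi\circ Z$. Then $\psi(f(x))=x$ for almost every $x\in M$. For $0<|y_0|\le a$ we have $|Z(y)-Z(y_0)|\le3|y-y_0|/|y_0|$. Hence
$$
|\psi(\phi(x))-x|=O\Big(t|f(x)|^{-1/3}+\min\{1,t^2/|f(x)|\}\Big).
$$
By (4.1), $\mathcal R[\phi]=O(t^2)$. Finally,
$$
t^4+\eta/t+\kappa t^2\le3\eta/t=3\max\{\eta^{4/5},\kappa^{1/3}\eta^{2/3}\}.
$$

#### Proof for closed manifolds

Suppose that encoders $\phi_j$ and decoders $\psi_j$ have joint loss $O(\eta_j^{2/3})$, where $\eta_j\to0$. Covering $M$ by finitely many patches, we get $e_{\phi_j}\to0$ in $L^2(M)$. After translations, a subsequence converges in $L^2$ to a $1$-Lipschitz map $u$.

Fix a patch $U$ and a small $\theta$. Apply Lemma 7 with $r_j=s\eta_j^{1/3}$. If $s>0$ is small and fixed, then $|A_j|\ge\frac34|U|$ for large $j$. Remove the points with reconstruction error above $C'\eta_j^{1/3}$. For large $C'$, at least half of $U$ remains.

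On the remaining set, each fiber of $\phi_j$ has diameter $O(r_j)$ and is $c\theta r_j$-separated. Its cardinality is therefore bounded independently of $j$. The area formula gives
$$
\int_UF(u)\le C'\int_{\mathbb R^m}F+\tfrac12|U|\qquad\text{for }F\in C_c(\mathbb R^m),\ 0\le F\le1 .
$$
In particular, the compact set $u(M)$ has positive measure.

By Rademacher's theorem and the area formula, there is $y\in u(M)$ with finitely many preimages, at each of which $u$ has an invertible differential. Since $M$ is closed, $u$ has degree zero modulo $2$. So $y$ has at least two preimages. Choose small balls $B_1,B_2$ about two of them, with disjoint closures and $\deg(u,B_i,y)=\pm1$.

We use Lipschitz truncation [17, Proposition A.1]. On a bounded Lipschitz domain, for $\phi\in H^1$ and $\Lambda>0$, it gives a $C'\Lambda$-Lipschitz map $w$ with
$$
|\{w\ne\phi\}|\le C'\Lambda^{-2}\int_{\{|D\phi|>\Lambda\}}|D\phi|^2 .
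$$
With a large fixed $\Lambda$, we obtain uniformly Lipschitz maps $w_j$ on $\overline B_1$ and $\overline B_2$ such that $|\{w_j\ne\phi_j\}|\to0$. They converge uniformly to $u$. By stability of the degree, $w_j(B_1)$ and $w_j(B_2)$ both contain a fixed ball $Y$ about $y$ for large $j$.

Let $b>0$ be the distance between $B_1$ and $B_2$ in $\mathbb R^n$. Let $N_j\subset B_1\cup B_2$ be the set where $w_j\ne\phi_j$ or the reconstruction error is at least $b/3$. Then $|N_j|\to0$, and hence $|w_j(N_j)|\to0$. A point $y'\in Y\setminus w_j(N_j)$ has preimages under $\phi_j$ in both $B_1$ and $B_2$, and both lie within $b/3$ of $\psi_j(y')$. This is a contradiction. ∎

### 4.2 Removing the derivative bound

Without (H), an encoder can store the position of a point in oscillations that the nonlocal loss does not detect.

**Theorem 3.** *Let $m\ge3$. For every small $\epsilon>0$ and all $\lambda,\kappa\ge0$,*
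$$
I(\epsilon,\lambda,\infty,\kappa)=I(\epsilon,\lambda,\infty,0).
$$
*If in addition $M$ is non-flat and $\kappa>0$ is fixed, then for every sufficiently small $\lambda>0$,*
$$
\limsup_{\epsilon\downarrow0}I(\epsilon,\lambda,\infty,\kappa)\;\le\;C'\lambda^{2/5}\;<\;c'\lambda^{1/3}\;\le\;I(0,\lambda,\infty,\kappa).
$$

*Proof.* Fix $\phi\in\mathcal F_\infty$ and $\alpha\in(0,1)$. Choose finitely many disjoint compact sets $K_i\subset M$ of diameter at most $\alpha$ that cover all but measure $\alpha$ of $M$. Choose a smooth map $q\colon M_0\to\mathbb R^m$ that takes constant values $q_i$ on the $K_i$, pairwise distinct modulo $\mathbb Z^m$.

Let $\Theta\colon\mathbb R^m\to\mathbb R^m$ be a smoothed rounding map. That is, $\Theta-\mathrm{id}$ is smooth and $\mathbb Z^m$-periodic, and $\Theta$ takes values in $\mathbb Z^m$ outside a periodic set of density at most $\alpha$. For each $s\in(0,1)$, averaging gives $z_s\in[0,1]^m$ such that $\Theta(\phi/s+z_s)\in\mathbb Z^m$ outside a set of measure at most $\alpha|M|$. Put
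$$
\phi_s=s\,\Theta(\phi/s+z_s)+s\,q\in\mathcal F_\infty .
$$
A decoder that sends $s(q_i+\mathbb Z^m)$ to a point of $K_i$ shows that $\mathcal R[\phi_s]\le C'\alpha$, with $C'$ independent of $s$ and $\alpha$.

For fixed $\alpha$, the difference $w_s=\phi_s-\phi$ satisfies $w_s=O(s)$, $\mathrm dw_s=O(1)$ and $\operatorname{Hess}w_s=O(1/s)$. With $d=d(x,y)$, this gives
$$
|\partial_{(x,y)}w_s|=O\big(\min\{1,s/d\}\big),\qquad|\partial^2_{(x,y)}w_s|=O\big(\min\{1/s,s/d^2\}\big)=O(1/d).
$$
Both expressions tend to zero for $x\ne y$ as $s\to0$. Since $m\ge3$, the function $d^{-2}$ is integrable on $M\times M$. Dominated convergence gives $\mathcal E^\epsilon_\lambda[\phi_s]\to\mathcal E^\epsilon_\lambda[\phi]$. Letting $s\to0$ and then $\alpha\to0$ proves the first assertion. The second follows from Theorem 1(a) and Theorem 2(a). ∎

## 5 Some open questions

Theorem 1 determines the loss up to constant factors. We do not know whether $\lambda^{-2/5}\inf\mathcal E^0_\lambda$ converges. For surfaces and constant $\rho$, a natural candidate for the limit is a multiple of $\int k^{2/5}$.

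For closed manifolds, Theorem 2(c) excludes the order $\eta^{2/3}$ for the joint loss but does not identify the correct order. The proof of Theorem 3 needs $m\ge3$, so for surfaces it remains open whether joint training requires a derivative bound.

All our results concern latent dimension $m$. In sufficiently high latent dimension, a smooth isometric embedding has local loss $O(\lambda)$, and we have not treated the dimensions in between. Finally, our lower bounds apply to any class of networks contained in $\mathcal F_L$, whereas the upper bounds use general smooth maps. The network size needed to attain them is not determined here.

## References

1. J. Braunsmann, M. Rajković, M. Rumpf, B. Wirth, *Convergent autoencoder approximation of low bending and low distortion manifold embeddings*, arXiv:2208.10193.
2. M. Atzmon, A. Gropp, Y. Lipman, *Isometric autoencoders*, arXiv:2006.09289.
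3. M. D. Kvalheim, E. D. Sontag, *Why should autoencoders work?*, arXiv:2310.02250.
4. M. Gromov, *Partial Differential Relations*, Springer, 1986.
5. B. Kirchheim, E. Spadaro, L. Székelyhidi Jr., *Equidimensional isometric maps*, arXiv:1408.6737.
6. V. A. Zalgaller, *Isometric imbedding of polyhedra*, Dokl. Akad. Nauk SSSR 123 (1958).
7. S. Krat, *Approximation problems in length geometry*, Ph.D. thesis, Pennsylvania State University, 2005.
8. U. Brehm, *Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$*, J. Geom. 16 (1981).
9. C. Maor, A. Shachar, *On the role of curvature in the elastic energy of non-Euclidean thin bodies*, J. Elasticity 134 (2019).
10. M. Lewicka, H. Li, *Flexibility of the isometric immersion system in arbitrary dimension and codimension and the energy scaling of prestrained thin films*, arXiv:2607.15838.
11. S. Conti, B. Schweizer, *Rigidity and Gamma convergence for solid-solid phase transitions with $SO(2)$ invariance*, Comm. Pure Appl. Math. 59 (2006).
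12. R. L. Jerrard, A. Lorent, *On multiwell Liouville theorems in higher dimensions*, arXiv:0802.0850.
13. J.-D. Boissonnat, R. Dyer, A. Ghosh, *Delaunay triangulation of manifolds*, Found. Comput. Math. 18 (2018); arXiv:1311.0117.
14. R. Dyer, G. Vegter, M. Wintraecken, *Riemannian simplices and triangulations*, Geom. Dedicata 179 (2015).
15. S. W. von Deylen, D. Glickenstein, M. Wardetzky, *Distortion estimates for barycentric coordinates on Riemannian simplices*, preprint, 2016.
16. E. Arias-Castro, A. Javanmard, B. Pelletier, *Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning*, J. Mach. Learn. Res. 21 (2020).
17. G. Friesecke, R. D. James, S. Müller, *A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity*, Comm. Pure Appl. Math. 55 (2002).
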